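# A DIRECT PROOF OF MEYER'S THEOREM ON A FAMILY OF OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer's theorem concerns strictly monotone methods that minimize a continuous function over a set depending on the current iterate. If the iterates lie in a sequentially compact set, then every accumulation point at which the feasible set varies continuously solves its own subproblem. The theorem is proved here, under its original hypotheses, by passing to the limit in two inequalities. The proof needs no lemma, no optimal value function, and no argument that the whole sequence of objective values converges. Both inequalities have precedents, and the saving over the shortest earlier argument known to us is modest. Examples show that each hypothesis used in the proof is needed. An application to linearized constraints and the extension to inexact steps are also given.

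## 1. Semi-Continuity and Accumulation Points

The stability of parametric minimization problems was expressed in terms of point-to-set mappings by Berge [1], and such mappings were applied to algorithms by Zangwill [2] and Meyer [3]. Our subject is the main result of [3], theorem 1.6 of that report, and we work in its setting.

Let $R\subset G$ be subsets of a topological space, and let $\Omega$ assign a subset of $R$ to each point of $G$. At a point $y\in G$ the mapping $\Omega$ is called

1. *upper semi-continuous* (u.s.c.) if $x_k\to y$ in $G$, $z_k\in\Omega(x_k)$ and $z_k\to z$ imply $z\in\Omega(y)$;
2. *lower semi-continuous* (l.s.c.) if, whenever $x_k\to y$ in $G$ and $z\in\Omega(y)$, there are points $z_k\in\Omega(x_k)$, defined for all large $k$, with $z_k\to z$;
3. *continuous* if it has both properties.

As in [3], an *accumulation point* of a sequence means a limit of a subsequence.

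Let $f$ be a continuous real function on $R\times G$. For $y\in G$, let $M(y)$ be the set of minimizers of $f(\cdot,y)$ over $\Omega(y)$, which is assumed non-empty. Let $\varphi$ be a continuous real function on $G$ with the *strict monotonicity property*: if $y\notin M(y)$, then $\varphi(w)<\varphi(y)$ for all $w\in M(y)$. Equivalently,

$$w\in M(y)\ \text{ and }\ \varphi(y)\le\varphi(w)\quad\text{imply}\quad y\in M(y).\tag{S}$$

The method to be studied is the following.

(a) Start from any $y_0\in G$.

(b) Take $y_{i+1}\in M(y_i)$, with $y_{i+1}=y_i$ whenever $y_i\in M(y_i)$.

Thus no step increases $\varphi$.

**THEOREM 1.1** ([3, theorem 1.6]): *Let the iterates $y_i$ lie in a sequentially compact set, and let $\Omega$ be continuous at an accumulation point $y^*\in G$ of $\{y_i\}$. Then $y^*\in M(y^*)$.*

PROOF: Take a subsequence $x_k\to y^*$ of the iterates, and let $w_k\in M(x_k)$ be the iterate immediately after $x_k$. By compactness the subsequence may be chosen so that $w_k\to w$, and by u.s.c. we have $w\in\Omega(y^*)$. Given $z\in\Omega(y^*)$, l.s.c. provides $z_k\in\Omega(x_k)$ with $z_k\to z$. Since $w_k$ is a minimizer, and the iterate $x_{k+1}$ comes no earlier than $w_k$,

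$$f(w_k,x_k)\le f(z_k,x_k),\qquad \varphi(x_{k+1})\le\varphi(w_k).\tag{1}$$

In the limit,

$$f(w,y^*)\le f(z,y^*),\qquad \varphi(y^*)\le\varphi(w).$$

As $z$ was arbitrary, $w\in M(y^*)$, and (S) gives $y^*\in M(y^*)$. ∎

When the subproblems minimize $\varphi$ itself, the two inequalities in (1) join into a chain. The points $w_k$ then need not converge, so compactness and u.s.c. can be dropped.

**THEOREM 1.2** ([3, theorem 1.7]): *Let $f(z,y)=\varphi(z)$, and let $\Omega$ be l.s.c. at an accumulation point $y^*\in G$ of $\{y_i\}$. Then $y^*\in M(y^*)$.*

PROOF: Take a subsequence $x_k\to y^*$ with successors $w_k$, a point $z\in M(y^*)$, and points $z_k\in\Omega(x_k)$ tending to $z$. Then $\varphi(x_{k+1})\le\varphi(w_k)\le\varphi(z_k)$. Hence $\varphi(y^*)\le\varphi(z)$, and (S) applies. ∎

Meyer reaches theorem 1.1 in three stages. His lemma 1.3 shows that the optimal value function is upper semi-continuous, using a subsequence that realizes an upper limit. His theorem 1.5 deduces that $M$ is u.s.c. The last stage is Zangwill's argument [2], also found in Luenberger [4]. There the whole sequence $\{\varphi(y_i)\}$ is shown to converge, so that $\varphi$ has the same value at two accumulation points, and a contradiction follows.

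The shortest earlier route known to us combines Zangwill's argument with a direct proof that $M$ is u.s.c. (See Hogan [5] for this property. For a direct passage to the limit in the optimality inequality, see the proof of lemma 4.7 in Bolte and Pauwels [6].) That standard passage is retained here in full as the first half of (1). The second half of (1) replaces the convergence argument for $\{\varphi(y_i)\}$. It suffices because (S) calls only for an inequality between $\varphi(y^*)$ and $\varphi(w)$.

The comparison of a successor with the next term of a subsequence is also a known device. We take it from Razaviyayn, Hong and Luo [7, theorem 1], who use it when the feasible set is fixed and $f(\cdot,y)$ is an upper bound for $\varphi$ that is exact at $y$. Our contribution is only to observe that the two devices together prove Meyer's theorem in its full generality.

What remains of the proof uses seven facts, each at one place. They are compactness, u.s.c., l.s.c., descent along the iterates, continuity of $f$, continuity of $\varphi$, and (S) at $y^*$. The example in the Appendix shows that the conclusion can fail when any one of them is missing, even on the real line.

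## 2. An Application: Linearized Constraints

In applications the hypothesis that takes work to verify is l.s.c. Let $S=\{z\in E^n\mid h(z)\ge0\}$ be convex, where $h$ is continuous and vector-valued. For continuously differentiable vector-valued functions $u$ and $v$ on $E^n$, put

$$U(z,y)=u(y)+u'(y)(z-y),\qquad V(z,y)=v(y)+v'(y)(z-y),$$

$$\Gamma(y)=\{z\in S\mid U(z,y)\ge0,\ V(z,y)=0\}.$$

The graph of $\Gamma$ is closed, so $\Gamma$ is u.s.c. everywhere. The following criterion for l.s.c. is Meyer's. It is independent of section 1.

**THEOREM 2.1** ([3, theorem 1.1]): *Let $z^*\in\Gamma(y^*)$. Suppose that the components of $h$, $U(\cdot,y^*)$ and $V(\cdot,y^*)$ that vanish at $z^*$ are differentiable there, with linearly independent gradients. Then $\Gamma$ is l.s.c. throughout a neighborhood of $y^*$.*

PROOF: Given in the Appendix.

Now let there be no equality constraints, let the components of $u$ be convex, and let the reverse-convex set $F=\{z\in S\mid u(z)\ge0\}$ be compact and non-empty. Since $U(z,y)\le u(z)$, we have $y\in\Gamma(y)\subset F$ for each $y\in F$, and $\Gamma(y)$ is compact.

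**THEOREM 2.2** ([3, theorem 2.2]): *In this setting, let $\varphi$ be continuously differentiable near $F$, and suppose that $\varphi'(y)(z-y)<0$ implies $\varphi(z)<\varphi(y)$ for $y,z\in F$. Run method (a), (b) with $G=R=F$, $\Omega=\Gamma$ and $f(z,y)=\varphi'(y)z$. Then every accumulation point $y^*$ at which $\Gamma$ is l.s.c. minimizes $\varphi'(y^*)z$ over $\Gamma(y^*)$.*

PROOF: If $y\notin M(y)$ and $w\in M(y)$, then $\varphi'(y)(w-y)<0$, because $y\in\Gamma(y)$. So strict monotonicity holds, and theorem 1.1 applies. ∎

## 3. Generalizations

The argument of section 1 also handles steps that achieve only a fixed fraction of the prescribed decrease, and methods in which other steps are interspersed. We keep the assumptions on $f$, $M$ and $\varphi$, except that (S) is now required only at $y=y^*$.

**THEOREM 3.1:** *Let $\{y_i\}$ be any sequence in $G$ for which $\{\varphi(y_i)\}$ is non-increasing or convergent, and let $x_k=y_{n_k}$ be a subsequence tending to $y^*\in G$. Suppose that, for a fixed $\alpha\in(0,1]$ and some $w_k\in M(x_k)$,*

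$$\varphi(y_{1+n_k})\le(1-\alpha)\varphi(x_k)+\alpha\varphi(w_k).\tag{2}$$

*Then $y^*\in M(y^*)$ in each of the following cases:*

*(i) $\Omega$ is continuous at $y^*$, and the $w_k$ lie in a sequentially compact set;*

*(ii) $\Omega$ is l.s.c. at $y^*$, and $f(z,y)=\varphi(z)$.*

PROOF: In case (i), first thin the subsequence so that $w_k\to w$. Then u.s.c. and the first inequality of (1) give $w\in M(y^*)$ as before. In case (ii), take any $w\in M(y^*)$ and $z_k\in\Omega(x_k)$ with $z_k\to w$, so that $\varphi(w_k)\le\varphi(z_k)$. In both cases $\limsup\varphi(w_k)\le\varphi(w)$.

The left side of (2) is at least $\varphi(x_{k+1})$ if $\{\varphi(y_i)\}$ is non-increasing, and tends to $\varphi(y^*)$ if $\{\varphi(y_i)\}$ is convergent. Either way, $\varphi(y^*)\le(1-\alpha)\varphi(y^*)+\alpha\varphi(w)$. Hence $\varphi(y^*)\le\varphi(w)$, and (S) applies. ∎

This statement contains theorems 4.1 and 4.2 of [3], together with the two extensions described after them.

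## APPENDIX

EXAMPLE: Put $a_k=1/k$ and $b_k=2+1/k$ for $k\ge1$. Let $G=R$ consist of these real numbers together with $-1$, $0$ and $2$. Take $f\equiv0$ and

$$\Omega(a_k)=\{b_k,-1\},\qquad \Omega(b_k)=\{a_{k+1}\},$$

$$\Omega(0)=\{2,-1\},\qquad \Omega(2)=\{2\},\qquad \Omega(-1)=\{-1\},$$

$$\varphi(a_k)=\frac1{2k},\qquad \varphi(b_k)=\frac1{2k+1},\qquad \varphi(0)=\varphi(2)=0,\qquad \varphi(-1)=-1.$$

The method can generate $a_1,b_1,a_2,b_2,\dots$, along which $\varphi$ decreases. The set $G$ is compact, $f$ and $\varphi$ are continuous, and $\Omega$ is continuous at the accumulation point $y^*=0$. Each row below starts from these data and violates exactly one of the seven facts listed in section 1.

| Change in the data | $M(0)$ | Fact that fails |
|---|---|---|
| none | $\{2,-1\}$ | (S) at $0$ |
| $\varphi(2)=-1$ | $\{2,-1\}$ | continuity of $\varphi$ |
| $\varphi(2)=\varphi(b_k)=-1$ for all $k$ | $\{2,-1\}$ | descent along the iterates |
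| $f(2,0)=1$ | $\{-1\}$ | continuity of $f$ |
| $\Omega(0)=\{-1\}$ | $\{-1\}$ | u.s.c. at $0$ |
| $\Omega(a_k)=\{b_k\}$ for all $k$, and $f(-1,\cdot)\equiv-1$ | $\{-1\}$ | l.s.c. at $0$ |
| $\Omega(0)=\{-1\}$, and $b_k=2+k$ for all $k$ | $\{-1\}$ | compactness |

In every row the sequence $a_1,b_1,a_2,b_2,\dots$ obeys rule (b) and accumulates at $0$, yet $0\notin M(0)$. A different example for compactness appears in [3].

PROOF OF THEOREM 2.1: The use of a strictly feasible point and of segments leading to it follows [3]. An explicit projection replaces the implicit function theorem used there, and a distance estimate replaces the lemma on double sequences.

For $y$ near $y^*$ the matrix $v'(y)$ has full row rank. The orthogonal projection of $z$ onto the zero set of $V(\cdot,y)$ is then the continuous function

$$P(z,y)=z-v'(y)^T\,[v'(y)v'(y)^T]^{-1}\,V(z,y).$$

(If there are no equality constraints, put $P(z,y)=z$.) Let $O$ be the open set of pairs $(z,y)$ with $z\in\operatorname{int}S$ and $U(z,y)>0$.

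By linear independence there is a vector $d$ with $v'(y^*)d=0$ whose inner product with each active inequality gradient is $1$. For small $\theta>0$, the point $z'=z^*+\theta d$ satisfies $h(z')>0$, $U(z',y^*)>0$ and $P(z',y^*)=z'$. Hence $y^*$ has an open neighborhood $N$ such that, for all $y\in N$, the rank of $v'(y)$ is full and $(P(z',y),y)\in O$.

Fix $y\in N$, $z\in\Gamma(y)$ and a sequence $x_k\to y$. Put $p=P(z',y)$ and $z_t=(1-t)z+tp$ for $0<t\le1$. Since $S$ is convex and $U$, $V$ are affine in their first argument, $(z_t,y)\in O$ and $P(z_t,y)=z_t$. The points $P(z_t,x_k)$ therefore tend to $z_t$ and lie in $\Gamma(x_k)$ for large $k$. Thus

$$\limsup_{k\to\infty}\ \operatorname{dist}(z,\Gamma(x_k))\le t\,\|p-z\|.$$

Since $t$ is arbitrary, the distances tend to $0$. Points of the closed sets $\Gamma(x_k)$ nearest to $z$ form the required sequence. ∎
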